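# Length and Reuse of the Initial Authentication Key in Key Distribution from Binary Noisy Sources Under Active Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two legal users and an active adversary observe i.i.d. triples of uniform bits with positive passive key capacity. The users also share a key $S$. It has to serve for $t$ attempts at key agreement, and nothing else is carried between attempts. We ask how short $S$ can be. Let $\rho\ge0$ be the correlation of the users' bits, and let $\rho_A,\rho_B$ be their correlations with the adversary's bit.

If $\rho>|\rho_A\rho_B|$, we find the least deception probability $P_d$ exactly, in the limit of long keys and vanishing false rejection. It is the total probability of the $et$ most likely values of $S$, where $e\in\{0,1,2\}$ counts the users whose partner the adversary can simulate. It is approached at every rate below the passive capacity. In the binary satellite model, $\log(t/P_d)+O(1)$ key bits therefore suffice whenever the adversary's channel has any noise.

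If $\rho\le|\rho_A\rho_B|$, small error probabilities require about $2\log(1/P_d)$ bits, plus almost one bit for each further attempt. We show that $(2+\gamma)\log(1/P_d)+O_\gamma(t)$ bits suffice for every $\gamma>0$. The constructions are asymptotic and are not claimed to be efficient.

## 1. Introduction

Correlated noisy strings and an authentic public discussion channel (PDC) can give two users an unconditionally secret key, even when the eavesdropper has the best receiver [2]. Without authenticity the situation changes. Maurer and Wolf [4] showed that key agreement is impossible once the adversary can simulate the observations of either user.

The usual remedy is a short initial key. Yakovlev, Korzhik, Morales-Luna and Bakaev [1] analyse key distribution protocols (KDP) of this kind, the $\alpha'$- and $\beta'$-protocols. They take the length $\ell_0$ of the initial key from a particular hash family and then optimize the key rate. We ask about $\ell_0$ itself. How small can it be over all protocols? How must it grow if the adversary keeps spoiling attempts, so that the same key has to be used again?

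The best general answer we know ignores the noisy strings. Interactive authentication with forgery probability $\varepsilon$ is possible with $2\log(1/\varepsilon)+O(1)$ key bits [5], and Naor, Segev and Smith [6] proved this optimal when the key is the only resource. Spending a separate key on each of $t$ attempts costs about $2t\log(t/\varepsilon)$ bits.

Our contributions, for sources with uniform binary marginals and positive passive capacity, are as follows.

1. For $\rho>|\rho_A\rho_B|$ we determine the limiting optimal deception probability, for every distribution of the initial key and every number of attempts (Theorem 1). For one attempt this halves the length given by [5], [6]. For many attempts the length grows only logarithmically. No key rate is lost.
2. We show that this condition is sharp. When it fails, the factor 2 returns and the length grows linearly in $t$ (Theorems 2 and 3). Such sources can have positive key capacity.

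Limiting an attacker to one guess per run is the standard goal of password-authenticated key exchange [7]. It has been reached under computational assumptions, in particular from oblivious transfer [8], [9], and reusable passwords are known in the bounded quantum storage model [10]. We make no such assumptions. From [8] we borrow the idea of forcing the adversary either to relay a conversation or to split it into two unrelated ones.

One of our tools, Lemma 4, is a statement of the same type as oblivious transfer from unfair or elastic noisy channels [11]–[14]. Those papers do not cover the whole range we need, so we prove it directly.

Section 2 gives the model and two auxiliary procedures. Section 3 reduces the problem to a comparison of the users' initial keys. Sections 4 and 5 treat the two sides of the threshold, and Section 6 concludes.

## 2. Main notions and auxiliary procedures

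### 2.1 Model and criteria

The users A, B and the adversary E receive strings $X,Y,Z$ formed by i.i.d. triples $(x,y,z)\in\{\pm1\}^3$. Each coordinate is uniform. The joint law is known and otherwise arbitrary. In terms of the disagreement probabilities of [1], put
$$\rho=\mathbb E[xy]=1-2p_m,\qquad \rho_A=\mathbb E[xz]=1-2p_w^A,\qquad \rho_B=\mathbb E[yz]=1-2p_w^B .$$
Changing the sign of $y$ if necessary, we assume $\rho\ge0$.

The law of each pair is determined by its correlation. Multiplying a symbol by an independent sign of mean $c$ multiplies its correlations by $c$. We call A *exposed* if $|\rho_A|\ge\rho$. In that case E can produce a string having the same joint law with $X$ as $Y$ has. Likewise B is exposed if $|\rho_B|\ge\rho$. Let $e$ be the number of exposed users.

The initial key $S\in\mathbb Z_N$ is independent of the source. We write $\Gamma(j)$ for the total probability of its $j$ most likely values, with $\Gamma(0)=0$. Logarithms are binary, and $\mathit{dif}$ denotes statistical distance.

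A KDP consists of $t$ *attempts*, each made of one *run* of A and one run of B. A run in attempt $i$ uses only $S$, fresh private coins and the $i$-th segment of $k$ raw symbols. After a fixed number of messages it rejects, or accepts an $\ell$-bit key. E knows all of $Z$, starts and interleaves the $2t$ runs as she likes, supplies every incoming message, and sees every verdict. An attempt is *relayed* if she only forwards its messages.

We use two criteria.

- $P_f$ is the largest probability, over attempts and values of $S$, that a relayed attempt does not end with both users accepting the same key.
- $P_d$ is defined from the *outcome*, which consists of $S$, the view of E and the outputs of all runs. To form the *corrected outcome*, replace every key accepted in attempt $i$ by one fresh uniform string $K_i$. Then replace by a rejection the output of any run that accepted before its partner run was started. $P_d$ is the supremum, over strategies of E, of the distance between the outcome and the corrected outcome.

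Thus $P_d$ accounts for impersonation, key disagreement and leakage together, over all $t$ attempts.

### 2.2 Known results on key rates

The passive capacity $R^*$ is the supremum of rates $R$ with the following property. For every $\delta>0$ and all large $k$, some protocol over an authentic PDC, with fixed message lengths and transcript $\tau$, produces keys of at least $Rk$ bits satisfying
$$\mathit{dif}\big((K_A,K_B,Z^k,\tau),\,(K,K,Z^k,\tau)\big)\le\delta, \tag{1}$$
where $K$ is uniform and independent of $(Z^k,\tau)$. Every finite i.i.d. source has $R^*\ge I(x;y)-I(x;z)$ [2], [3].

In the *satellite model*, a uniform bit reaches A, B and E through independent binary symmetric channels with error probabilities $\pi_A,\pi_B<1/2$ and $\pi_E\le 1/2$. Here $R^*>0$ whenever $\pi_E>0$ [2], [3]. Moreover $\rho_A\rho_B=\rho(1-2\pi_E)^2$, so $\rho>|\rho_A\rho_B|$ exactly when $\pi_E>0$.

### 2.3 Reduction of a transcript to a short label

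This procedure is taken from [6].

**Lemma 1.** *For $0<\delta<1/2$ there is $\lambda=O(\log(1/\delta))$ with the following property. For every $n$, a keyless protocol turns the users' $n$-bit strings into $\lambda$-bit labels. Equal strings give equal labels under relaying. Against any E, the probability is at most $\delta$ that the labels coincide although the strings differ or one user finished before the other began.*

*Proof.* Let $w=\lceil\log(4n^2/\delta)\rceil$. For a bit string $\tau$, put $p_\tau(\xi)=\sum_{j=1}^n\tau_j\xi^j$ over $GF(2^w)$. In one round, A sends a random field element $u$. After receiving $u'$, B sends a random $\xi$, which A receives as $\xi'$. Their new strings are $(\xi',p_{\tau_A}(\xi')+u)$ and $(\xi,p_{\tau_B}(\xi)+u')$.

There are three ways in which these can wrongly coincide.

- If $u$ is drawn after $\xi$, equality forces one value of $u$. This includes the case where B finishes before A begins.
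- If A finishes before $\xi$ is drawn, equality forces one value of $\xi$.
- If $\xi$ is drawn after $u$ and $\tau_A\ne\tau_B$, then $\xi$ must be a root of an already fixed nonzero polynomial of degree at most $n$.

So the round fails with probability at most $(n+2)2^{-w}\le\delta/n$.

Choose $\lambda\ge2$ so that $2w\le n/2$ whenever $n>\lambda$. Pad the input to more than $\lambda$ bits, repeat the round until at most $\lambda$ bits remain, and pad the result. A failure of the whole procedure implies a failure in some round. The lengths at least halve, so the total probability is at most $2\delta/\lambda\le\delta$. □

### 2.4 Joint selection from a list

We use a halving procedure in the style of [15]. Let $q\le n$ be powers of two, and start with a list of $n$ entries. While more than $q$ remain, B splits them at random into equal halves and A keeps a random half. Finally B picks a random remaining entry $J$.

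**Lemma 2.** *Let $\Delta$ be a function from the list to $[0,1]$, fixed in advance, with mean $\bar\Delta$. If at least one user follows the procedure, then $\mathbb E\,\Delta(J)\le q\bar\Delta+2/\sqrt q$.*

*Proof.* If A is honest, the mean over the current list is a martingale, and $\Delta(J)$ is at most $q$ times its last value.

If B is honest, the mean over a random half of size $h$ has variance at most $1/(4h)$. The two halves deviate from the current mean by the same absolute amount. Hence each step raises the expected mean by at most $1/(2\sqrt h)$. Summing over $h=q,2q,\dots$ gives at most $2/\sqrt q$. □

## 3. A key distribution protocol with an initial key

### 3.1 Statement of the protocol

A *comparison protocol* has a fixed schedule and fixed message lengths. Each user enters it with $S$ and a block of raw symbols, and announces a verdict at the end. A user who *aborts* sends a failure symbol from then on and rejects. Any ill-formed message, including this symbol, is read as a fixed well-formed one.

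Fix $\delta$, and let $\lambda$ be as in Lemma 1. For each attempt $i$ and label $\sigma\in\{0,1\}^\lambda$, fix a comparison protocol $C_{i,\sigma}$ and reserve for it a separate block of the $i$-th segment. Attempt $i$ proceeds as follows.

1. On the unreserved symbols, the users execute a passive protocol satisfying (1). Each divides the result into an $\ell$-bit candidate key and an auxiliary key.
2. By Lemma 1, each user reduces their transcript of step 1 to a label.
3. Each user executes $C_{i,\sigma}$ for their own label $\sigma$. Every message is encrypted with a one-time pad. The label and the ciphertext are authenticated together by a one-time strongly universal tag [16]. Pads and tag keys are fresh parts of the auxiliary key. A user who receives a wrong tag stops and rejects.
4. A user accepts the candidate key if the comparison accepts.

The tags are long enough that their forgery probabilities in one attempt sum to at most $\delta$.

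### 3.2 Performance evaluation

Consider the following *split game*. E knows her symbols in all reserved blocks. For each $i$ she may start one unencrypted run of A in $C_{i,\sigma}$ and one of B in $C_{i,\sigma'}$, with labels $\sigma\ne\sigma'$ of her choice. She interleaves the runs freely and wins if one of them accepts. Let $P_{sp}$ be her best winning probability.

**Lemma 3.** *Let $0<R<R^*$. Suppose that, for every value of $S$, a relayed execution of each $C_{i,\sigma}$ is accepted by both users except with probability $2^{-\lambda}\delta$. Then for all large $k$ the protocol achieves*
$$\ell\ge Rk,\qquad P_f\le2\delta,\qquad P_d\le P_{sp}+8t\delta .$$

*Proof.* The lengths of the reserved blocks and the auxiliary key do not depend on $k$, which gives the rate. The bound on $P_f$ follows from (1) and the hypothesis.

Call an attempt *intact* if both users finish step 1 with the same transcript before either finishes step 2. Otherwise call it *split*. We change the experiment in three ways.

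*First*, when an attempt becomes intact, we overwrite both results of step 1 by one fresh uniform string. This costs at most $\delta$ per attempt.

Indeed, if the two transcripts agree, induction on the messages shows that both equal the passive transcript $\tau$ determined by the users' symbols and coins. The experiment restricted to the intact event can therefore be reproduced from a passive execution $(K_A,K_B,Z^k,\tau)$. We answer E from $\tau$, and discard the trial if she delivers a different message in step 1 or a user finishes step 2 too early. The keys are not consulted until the attempt is intact. The symbols and coins of step 1 are never used again. So (1) applies.

*Second*, in step 3 of an intact attempt, we let the users send uniformly random strings. A user rejects on receiving a string unless the labels agree and the partner has sent that string in that position. A user who reaches the end accepts.

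Because of the pads, this differs from the previous experiment only if a tag is forged or a relayed comparison fails. A union bound over the $2^\lambda$ labels bounds the cost by $2\delta$ per attempt.

*Third*, we stop the experiment if the two labels of a split attempt coincide. By Lemma 1 this costs $\delta$ per attempt.

The final experiment is within $4t\delta$ of the real one. Its intact attempts use neither $S$ nor the reserved blocks. Their candidate keys are common, uniform and independent of everything else. So its outcome can be coupled to equal its corrected outcome unless a run of a split attempt accepts.

That event has probability at most $P_{sp}$, since a player of the split game can simulate everything except the comparisons in split attempts. Finally, correction is a randomized map of the outcome and does not increase distance. The triangle inequality gives $P_d\le P_{sp}+2\cdot4t\delta$. □

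## 4. Protocols under the condition $\rho>|\rho_A\rho_B|$

In the split game each run is *isolated*: the partner's symbols in its block are never used. Only the law of $(x,z)$, or of $(y,z)$, is then relevant. By a *simulator* for a user we mean a randomized machine that is given E's symbols of the block and talks to her in the user's place.

### 4.1 Sampling of a related pair

Let $\sim$ be a relation between finite sets $\mathcal A$ and $\mathcal B$. Assume that every element has a neighbour, and that distinct elements of $\mathcal A$ have distinct sets of neighbours.

**Lemma 4.** *Let $\rho>|\rho_A\rho_B|$ and $0<\delta<1$. There is a protocol without inputs, in which A outputs $a\in\mathcal A$ or aborts and B outputs $b\in\mathcal B$ or aborts, such that:*

1. *Under relaying, nobody aborts and $a\sim b$, except with probability $\delta$.*
2. *There is a simulator for A that either aborts or names some $b^*\in\mathcal B$. For every E, her view and A's output in an isolated run are jointly within $\delta$ of her simulated view and, absent an abort, a fresh uniform neighbour of $b^*$.*
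3. *The same holds with A and B exchanged.*

*Proof.* **Preprocessing.** Choose $c_A,c_B\in(0,1]$ with $c_A\ge|\rho_A|$, $c_B\ge|\rho_B|$ and $c_Ac_B<\rho$. We may give E symbols of correlation $c_A$ when she faces A, and $c_B$ when she faces B. She can generate her actual symbols from these, and a simulator can sample these given her actual symbols.

A multiplies each of her symbols by a private sign of mean $c_B/2$. B does the same with mean $c_A/2$. Each then replaces every group of $j$ symbols by its product. The product of E's corresponding symbols is a sufficient statistic for the user's product. The correlation between the users, and that between either user and E, become
$$r=(\rho c_Ac_B/4)^j,\qquad \omega=(c_Ac_B/2)^j .$$
We have $0<r<\omega\le1/2$, and $\zeta:=\omega/\sqrt r=(c_Ac_B/\rho)^{j/2}$ tends to $0$ as $j$ grows. With $m=\lceil1/(\zeta r)\rceil$,
$$mr\ge1/\zeta,\qquad m\omega^2\le2\zeta . \tag{2}$$

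**Codewords.** Assign two coordinates to each $b'\in\mathcal B$. In these coordinates, $u_a$ is $(+,+)$ if $a\sim b'$ and $(-,-)$ otherwise. The word $v_b$ is $(+,+)$ if $b=b'$ and $(+,-)$ otherwise. Now repeat every coordinate $m$ times, as in Maurer's advantage distillation [2].

The words have length $M=2m|\mathcal B|$, and both encodings are injective. The inner product $\langle u_a,v_b\rangle$ equals $2m$ if $a\sim b$ and $-2m$ otherwise.

Let $\phi_A(x)=1$ if $x$ is one of the $u_a$, and $\phi_A(x)=\theta$ otherwise. Define $\phi_B$ from the $v_b$ in the same way.

**Protocol.**

1. The users cut their processed strings into $n'$ words of length $M$. Independently, A flags each word $x$ with probability $\phi_A(x)$, and B flags each word $y$ with probability $\phi_B(y)$. They exchange all flags.
2. They list the first $n$ positions flagged by both, and abort if there are fewer.
3. They select a listed position $J$ by Lemma 2.
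4. Let $\mu_A$ be the law of A's word at a doubly flagged position under relaying. A aborts unless the empirical law of her other $n-1$ listed words is within $\eta$ of $\mu_A$ in $\ell_1$-norm. B makes the corresponding test.
5. A outputs $a$ if $x_J=u_a$, and a fixed element if $x_J$ is not a codeword. B acts likewise.

Take a power of two $q\ge16/\delta^2$ and put $\varepsilon=\delta/(4q)$. We now choose $j,\theta,\eta,n,n'$, in this order. We argue for A. The argument for B is identical, and each parameter is chosen to suit both.

**Choice of $j$ and $\theta$.** Put $\kappa=r/\omega$, and consider the law on triples of words
$$P^*(x,z,y)\ \propto\ \phi_A(x)\,\phi_B(y)\prod_{i=1}^M(1+\omega x_iz_i)(1+\kappa z_iy_i).$$
Its $(x,y)$-marginal is proportional to $\phi_A(x)\phi_B(y)\prod_i(1+rx_iy_i)$. This is the true law of a doubly flagged pair. Under $P^*$, the law of $x$ given $(z,y)$ is
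$$Q(x\mid z)\ \propto\ \phi_A(x)\prod_i(1+\omega x_iz_i).$$
Hence $\mu_A=\nu^*Q$, where $\nu^*$ is the $z$-marginal of $P^*$.

Let $U_b$ be uniform on $\{u_a:a\sim b\}$. Define
$$\Delta(z)=\min_b \mathit{dif}\big(Q(\cdot\mid z),U_b\big),$$
and let $b^*(z)$ attain the minimum.

First take $\theta=0$ and let $j\to\infty$. The weight of the pair $(u_a,v_b)$ is proportional to $\big(\frac{1+r}{1-r}\big)^{\langle u_a,v_b\rangle/2}$. Related pairs thus have equal weights, and unrelated pairs have at most $\exp(-4mr)$ times that weight. By (2), the law of $(a,b)$ tends to the uniform law on related pairs.

Given $(x,y)$, the $z_i$ are independent, with laws
$$\frac{1+\kappa z_iy_i}{2}\cdot\frac{1+\omega x_iz_i}{1+rx_iy_i}.$$
The $\chi^2$-divergence of this law from its first factor is $\omega^2(1-\kappa^2)/(1+rx_iy_i)^2\le4\omega^2$. For the whole word the divergence is at most $\exp(4M\omega^2)-1$, which tends to $0$ by (2).

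So $P^*$ is within $o(1)$ of a law $P^\circ$ in which $(a,b)$ is a uniform related pair and $z$ is generated from $b$ alone. The conditional law of $x$ given $(z,b)$ is $U_b$ under $P^\circ$, and $Q(\cdot\mid z)$ under $P^*$. Therefore $\mathbb E_{\nu^*}\Delta\le2\,\mathit{dif}(P^*,P^\circ)\to0$.

Fix $j$ so that
$$\mathbb E_{\nu^*}\Delta<\varepsilon,\qquad P^*\{(x,y)\text{ does not encode a related pair}\}<\varepsilon . \tag{3}$$
Both quantities are continuous at $\theta=0$. Fix $\theta>0$ for which (3) still holds.

**Choice of $\eta$, $n$ and $n'$.** Since $\theta>0$, the square matrix $Q$ is invertible. It is the $M$-th tensor power of a $2\times2$ matrix with eigenvalues $1$ and $\omega$, multiplied on both sides by positive diagonal matrices. So there is $\eta>0$ such that, for every law $\nu$,
$$\|\nu Q-\mu_A\|_1\le3\eta\ \Longrightarrow\ \|\nu-\nu^*\|_1\le\varepsilon . \tag{4}$$

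By Cauchy–Schwarz, the empirical law of $n$ independent words is at expected $\ell_1$-distance at most $\sqrt{2^M/n}$ from its mean. Take a power of two $n\ge\max(q,2/\eta)$ with $\sqrt{2^M/(n-1)}\le\varepsilon\eta$. Take $n'$ so large that step 2 aborts under relaying with probability at most $\varepsilon$.

Under relaying, the listed pairs are i.i.d. and $J$ is independent of them. By Markov's inequality each test fails with probability at most $\varepsilon$. Together with (3), the total failure probability is at most $4\varepsilon\le\delta$. This proves claim 1.

**Isolated runs.** Condition on E's view after step 1, and assume that step 2 does not abort. This view determines the list. Each of A's flags depends only on its own word, so her listed words are independent, with laws $Q(\cdot\mid z_1),\dots,Q(\cdot\mid z_n)$. Step 3 does not involve these words. Let $\nu$ be the empirical law of the listed words $z_1,\dots,z_n$ of E.

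Suppose that $\|\nu-\nu^*\|_1>\varepsilon$. Omitting one word changes an empirical law by at most $2/n\le\eta$. So if A's test passes, the empirical law of all her $n$ words is within $2\eta$ of $\mu_A$. By (4) it is then more than $\eta$ from its mean $\nu Q$. Hence A aborts except with probability $\varepsilon$.

Suppose instead that $\|\nu-\nu^*\|_1\le\varepsilon$. By (3), the mean of $\Delta$ over the list is at most $2\varepsilon$. The test does not involve $x_J$. Given E's whole view and the result of the test, $x_J$ therefore still has law $Q(\cdot\mid z_J)$. By Lemma 2, replacing the output by a uniform neighbour of $b^*(z_J)$ costs at most
$$\mathbb E\,\Delta(z_J)\le2q\varepsilon+2/\sqrt q\le\delta .$$

The simulator samples A's symbols given E's, runs A honestly, and names $b^*(z_J)$ unless A aborts. In both cases its error is at most $\delta$. □

### 4.2 Comparison of the initial keys

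Once the users hold a related pair, they can compare their keys by a table lookup, in the spirit of [17].

**Lemma 5.** *Let $\rho>|\rho_A\rho_B|$ and $\delta'>0$. There is a comparison protocol with the following properties for every value $s$ of the key.*

1. *Under relaying, both users accept except with probability $\delta'$.*
2. *E's view of an isolated run, including the verdict, is within $\delta'$ of her view against a simulator that is not given $s$. The simulator may ask one question "is $s=s^*$?", and it rejects unless the answer is yes.*
3. *For a user who is not exposed, the simulator asks nothing and always rejects.*

*Proof.* Let $\mathcal A$ consist of the pairs $(F,G)$, where $F$ is a permutation of $\mathbb Z_N$ and $G:\mathbb Z_N\to\{0,1\}^w$. Let $\mathcal B=\mathbb Z_N\times\mathbb Z_N\times\{0,1\}^w$. Put $(F,G)\sim(c,f,g)$ if $F(c)=f$ and $G(c)=g$. The protocol is as follows.

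1. If A is not exposed, B sends a separate long string of his raw symbols. A aborts unless its empirical correlation with her own exceeds $(\rho+|\rho_A|)/2$. If B is not exposed, the same is done in the other direction on other symbols.
2. By Lemma 4, A obtains $(F,G)$ and B obtains $(c,f,g)$.
3. B sends $d=c+s$, and A answers $F(d-s)$.
4. If the answer is $f$, B sends $g$ and accepts. Otherwise he aborts.
5. A accepts if she receives $G(d-s)$.

Claim 1 follows from Lemma 4 and the law of large numbers.

Given $Z$, the symbols of A tested in step 1 are independent with means $\rho_Az_i$. By Hoeffding's inequality, no string chosen by E passes the test of an unexposed A, except with arbitrarily small probability. The same holds for B. Step 1 does not use $s$, so claim 3 follows.

For claim 2, simulate step 1 honestly and replace step 2 by the simulator of Lemma 4.

Suppose that E faces A and the simulator names $(c,f,g)$. Then $(F,G)$ is uniform subject to $F(c)=f$ and $G(c)=g$. On receiving $d$, ask whether $s=d-c$. If so, answer $f$ and accept exactly when $g$ comes back. If not, $F(d-s)$ is uniform on $\mathbb Z_N\setminus\{f\}$, and $G(d-s)$ is uniform and independent of it. So send a uniform element of that set and reject. The error is $2^{-w}$.

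Suppose that E faces B and the simulator names $(F,G)$. Then $c$ is uniform, so $d$ is uniform whatever $s$ is. Send a uniform $d$. On receiving $f'$, ask whether $s=d-F^{-1}(f')$, which is exactly B's condition for acceptance. If so, send $G(F^{-1}(f'))$ and accept. Otherwise abort.

The errors can be made to sum to less than $\delta'$. □

### 4.3 The optimal deception probability

**Theorem 1.** *Let $\rho>|\rho_A\rho_B|$ and $t\ge1$, and let $S$ have any distribution on $\mathbb Z_N$.*

*(a) Every KDP satisfies $P_d\ge(1-P_f)\,\Gamma(et)-2^{-\ell}$.*

*(b) For $0<R<R^*$, $\varepsilon>0$ and all large $k$, there is a KDP with*
$$\ell\ge Rk,\qquad P_f\le\varepsilon,\qquad P_d\le\Gamma(et)+\varepsilon .$$
*It depends on $N$ but not on the distribution of $S$.*

*Proof.* (a) This is the simulation attack of [4], combined with guessing. E assigns the $et$ most likely values of $S$ to different runs of exposed users. In each such run she simulates the partner's raw string, plays the partner honestly with the assigned value, and records the key she obtains.

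When the assigned value is correct, that run is distributed as in a relayed attempt. So with probability at least $(1-P_f)\Gamma(et)$, some run was assigned the true key and outputs the recorded key. In the corrected outcome this event has probability at most $2^{-\ell}$.

(b) Use the protocol of Lemma 5 for every $C_{i,\sigma}$. In the split game at most one run is started on each block. Its symbols may therefore be sampled, given $Z$, at the moment it starts.

Replace the $t2^{\lambda+1}$ possible runs by their simulators, one at a time. For a fixed value of $S$, the other runs can be regarded as part of E. Each replacement thus costs at most $\delta'$.

In the resulting game, $S$ is accessed only through at most $et$ equality questions, and E wins only if one answer is yes. Once all other randomness is fixed, the questions asked while the answers are no form a fixed list. Hence
$$P_{sp}\le\Gamma(et)+t2^{\lambda+1}\delta' .$$
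Take $\delta=\varepsilon/(10t)$ and $\delta'=2^{-\lambda}\delta$, and apply Lemma 3. □

**Corollary 1.** *Consider the satellite model with $\pi_E>0$ and a uniform key of $\ell_0$ bits. Let $e$ be the number of the inequalities $\pi_E\le\pi_A$, $\pi_E\le\pi_B$ that hold. At every rate $0<R<R^*$, the optimal deception probability as $k\to\infty$ and then $P_f\to0$ is*
$$\min\{1,\ et\,2^{-\ell_0}\}.$$

For $\ell_0=0$ this recovers the all-or-nothing theorem of Maurer and Wolf, quoted as Theorem 1 in [1].

## 5. Protocols under the condition $\rho\le|\rho_A\rho_B|$

This case contains sources of positive capacity. An example is
$$P(x,y,z)=\tfrac18\,(1+0.1\,xy+0.4\,xz-0.4\,yz).$$
Let the users keep only the blocks of length $n$ on which both of their strings are constant. In a kept block, the two constants agree with probability tending to $1$. When they agree, E's symbols are independent of them. The bound of Section 2.2, applied to the kept blocks, gives $R^*>0$.

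### 5.1 A lower bound on the key length

**Theorem 2.** *If $\rho\le|\rho_A\rho_B|$, then every KDP with $t$ attempts and $P_f<1$ satisfies*
$$H(S)\ \ge\ 2\log\frac{1-P_f}{P_d}+(t-1)\big(1-P_d-\sqrt{P_f}\big).$$

The first part of the proof compares information with Hellinger distance, as in [18]. The second adapts the pair of attacks in [6].

*Proof.* Choose $c$ with $|c|\le|\rho_B|$ and $\rho_Ac=\rho$. The law of $(x,y)$ is obtained by passing a uniform sign $w$ through two independent channels of correlations $\rho_A$ and $c$. From $z$, E can produce a symbol with the same joint law with $x$ as $w$ has. She can also produce one with the same joint law with $y$. In each attempt she will start only one user, and use the corresponding string as $w^k$.

Let $T$ consist of $w^k$, the messages and the two verdicts, the latter regarded as final messages. Given $w^k$, the users' private data are independent. If A holds the key $s$ and B holds $s'$, a relayed attempt therefore has
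$$\Pr(T\mid s,s')=P(w^k)\,f_T(s)\,g_T(s').$$
Here $f_T(s)$ is the product of the probabilities of A's messages given $s$ and the preceding part of $T$. The factor $g_T(s')$ is the corresponding product for B.

When E plays one role, the factor of the honest user is unchanged. Call $T$ *good* if both verdicts are acceptances. In a good $T$ produced by E, the honest user accepts although the partner was never started. In any given attempt this has probability at most $P_d$.

Let $\pi$ be E's posterior law of $S$ before an attempt, and put
$$P_=(s,T)=\pi(s)P(w^k)f_T(s)g_T(s).$$
Under $P_=$, for each $s$, the record $T$ is good with probability at least $1-P_f$.

**The first $t-1$ attempts.** E draws a key from $\pi$ and plays one role honestly with it. For either role, $T$ has the law $P_\times(T)=P(w^k)\bar f_T\bar g_T$, where bars denote means under $\pi$. Her new posterior is $\pi_T^A=\pi f_T/\bar f_T$ if she faces A, and $\pi_T^B=\pi g_T/\bar g_T$ if she faces B. The respective expected decreases in entropy are
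$$I_A=\mathbb E_\times D(\pi^A_T\|\pi),\qquad I_B=\mathbb E_\times D(\pi^B_T\|\pi).$$

For any laws $P,P'$, the sum $D(P\|\pi)+D(P'\|\pi)$ is least at $\pi=(P+P')/2$. The binary entropy function satisfies $h(p)\le2\sqrt{p(1-p)}$. Therefore
$$D(P\|\pi)+D(P'\|\pi)\ \ge\ \sum_s(P+P')\Big(1-h\Big(\frac{P}{P+P'}\Big)\Big)\ \ge\ 2-2\sum_s\sqrt{PP'} .$$

By Cauchy–Schwarz, $\sum_s\sqrt{\pi_T^A\pi_T^B}$ is at most $1$, and also at most $\sqrt{P_=(T)/P_\times(T)}$. Use the first bound for good $T$ and the second otherwise. This gives
$$\max(I_A,I_B)\ \ge\ 1-P_\times(\text{good})-\sum_{T\text{ not good}}\sqrt{P_=(T)P_\times(T)}\ \ge\ 1-P_\times(\text{good})-\sqrt{P_f}.$$
E faces the user who gives the larger decrease. Averaged over her earlier view, $P_\times(\text{good})$ is at most $P_d$. So her posterior before the last attempt satisfies
$$\mathbb E\,H(\pi)\le H(S)-(t-1)\big(1-P_d-\sqrt{P_f}\big). \tag{5}$$

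**The last attempt.** Let $\tilde f_T$ be the product of the probabilities, under $P_=$, of A's messages given only the preceding part of $T$. Define $\tilde g_T$ likewise, so that $P_=(T)=P(w^k)\tilde f_T\tilde g_T$. E can play either role according to these probabilities. The resulting laws are
$$Q_A(s,T)=\pi(s)P(w^k)f_T(s)\tilde g_T,\qquad Q_B(s,T)=\pi(s)P(w^k)\tilde f_Tg_T(s).$$
Their product is $\pi(s)P_=(s,T)P_=(T)\ge\pi(s)P_=(s,T)^2$. By Cauchy–Schwarz and Jensen's inequality,
$$\max\{Q_A(\text{good}),Q_B(\text{good})\}\ \ge\sum_{s,\ T\text{ good}}\sqrt{Q_AQ_B}\ \ge\ (1-P_f)\sum_s\pi(s)^{3/2}\ \ge\ (1-P_f)\,2^{-H(\pi)/2}.$$
E chooses the better role. Averaging and applying Jensen's inequality again gives $P_d\ge(1-P_f)2^{-\mathbb E H(\pi)/2}$. Together with (5), this proves the theorem. □

### 5.2 A protocol of matching order

**Theorem 3.** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Let $0<R<R^*$, $t\ge1$ and $0<\varepsilon\le1/4$. For all large $k$ there is a KDP with $\ell\ge Rk$ and $P_f,P_d\le\varepsilon$ that uses a uniform key of length*
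$$\ell_0\le(2+\gamma)\log(1/\varepsilon)+C_\gamma t .$$
*No further condition on the correlations is needed.*

*Proof.* Put $\delta=\varepsilon/(16t)$, so that $\lambda=O(\log(t/\varepsilon))$. Let $n$ be an integer chosen below, and put $m=2n+3t$.

We use a public binary table. Its rows are the $2^{\ell_0}$ keys, and its $L=2nt2^\lambda$ columns are the triples $(i,\sigma,j)$ with $j\le2n$. We require that any $m$ columns show any given pattern in at most a fraction $2^{1-m}$ of the rows. By the Chernoff bound, a random table violates this with probability at most $(2L)^m\exp(-2^{\ell_0-m}/3)$. So a suitable table exists with
$$\ell_0=m+O(\log m+\log\log L).$$

The protocol $C_{i,\sigma}$ uses no raw symbols. Starting with A, the users alternately send the entries $(i,\sigma,1),\dots,(i,\sigma,2n)$ of row $S$. Each checks every received bit, aborts at the first error, and accepts after $n$ successful checks. A relayed execution never fails.

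In the split game, different runs use disjoint columns. E cannot win before $n$ checks have succeeded in total, so stop the game at that moment. Until then at most $2t$ checks fail. At most $n+t$ bits are sent, because every sent bit other than A's first in a run follows a successful check. Hence at most $m$ entries of the row are read.

Fix E's coins. By the property of the table, each possible sequence of readings is at most twice as likely as it would be for independent fair bits. For fair bits, the probability of $n$ successes among at most $n+2t$ checks is at most $\binom{n+2t}{n}2^{-n}$. Thus, for any $0<\beta<1$,
$$P_{sp}\ \le\ 2\binom{n+2t}{n}2^{-n}\ \le\ 2\cdot2^{-(1-\beta)n}\,(1-2^{-\beta})^{-2t}.$$
This is at most $\varepsilon/2$ for some $n=(1-\beta)^{-1}\log(1/\varepsilon)+O_\beta(t)$. Lemma 3 then gives $P_f,P_d\le\varepsilon$. Choosing $\beta$ small in terms of $\gamma$ and absorbing the logarithmic terms gives the bound on $\ell_0$. □

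## 6. Conclusions

For uniform binary sources with $R^*>0$, the three pairwise correlations decide how the length of the initial key behaves. Table 1 collects the results, with $\rho_{\min}$ and $\rho_{\max}$ denoting the smaller and the larger of $|\rho_A|,|\rho_B|$.

**Table 1.** Length of a uniform initial key for $t$ attempts.

| Source | Required length $\ell_0$ |
|---|---|
| $\rho>\rho_{\max}$ | $0$ |
| $\rho_{\min}<\rho\le\rho_{\max}$ | $\log(t/P_d)$ |
| $\rho_{\min}\rho_{\max}<\rho\le\rho_{\min}$ | $\log(2t/P_d)$ |
| $\rho\le\rho_{\min}\rho_{\max}$ | $\Theta(t+\log(1/P_d))$, and $(2+o(1))\log(1/P_d)$ for fixed $t$ as $P_d\to0$ |

The first three rows are exact thresholds for long keys and vanishing $P_f$. The last row assumes a common bound of at most $1/4$ on $P_f$ and $P_d$. In every row, each rate below $R^*$ is attainable.

For example, take a million attempts and require $P_f,P_d\le10^{-5}$. Then 38 bits suffice in every satellite model with $\pi_E>0$, however good the adversary's channel is. The source of Section 5 requires more than 990,000 bits.

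Unlike the estimates in [1], our constructions give no practical block lengths. The reserved blocks do not affect the asymptotic rate, but they are enormous. It remains open whether Theorem 1 can be approached at moderate lengths, and what the exact cost per attempt is in the last row.
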